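# Worst-Case Efficiency of Temporal Locational Marginal Pricing for Resources without Market Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal locational marginal pricing (TLMP) is studied for a resource that cannot move the locational marginal price but knows that its declaration determines its own state-of-charge and ramping prices. The resource has linear costs. Before a horizon of $T$ intervals it may mark up its bids and understate its limits.

Under exact multi-stage dispatch, profit maximization divides the system value of a lossless, initially full battery of integer duration $\tau$ by a worst-case factor of exactly $1+\sum_{k=\tau+1}^T 1/k$. For an initially idle generator with integer ramp time $n\le T$, the factor is the $n$th harmonic number. Under two-stage rolling-window dispatch, with correct forecasts and ties resolved in the resource's favor, the factor for a discharge-only battery with time-invariant linear bids and limits is exactly $\prod_{k=\tau+1}^T(1+1/k)=(T+1)/(\tau+1)$. For multi-stage dispatch, an in-market refund removes the loss and keeps lost opportunity costs at zero.

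**Index Terms:** Energy storage, temporal locational marginal pricing, capacity withholding, stochastic rolling-window dispatch, price of anarchy.

## I. Introduction

We ask how much of the value of storage survives under TLMP when its owner maximizes profit and has no market power.

TLMP adds to the locational marginal price (LMP) the shadow prices of a resource's own state-of-charge (SOC) and ramping constraints. Chen and Tong [1] proved that, under stochastic rolling-window dispatch, it leaves an electric storage resource (ESR) with no lost opportunity cost (LOC). They also proved that an ESR that treats its TLMP as fixed does best by declaring its true costs and limits. In their simulations the operator collects a positive surplus on average.

Small size justifies treating the LMP as fixed. It does not justify treating the other components as fixed, because they do not shrink with the resource. For example, a full battery facing a long, flat price peak is paid only its own bid, since its SOC price absorbs the rest. If it declares a power limit so low that it cannot run empty, its SOC price vanishes and it receives the LMP. It then delivers too little on days when the peak is short.

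We therefore hold the LMP fixed and let the ESR anticipate its own shadow prices. This is a different behavioral assumption from that of [1, Theorem 3], and our results do not contradict that theorem.

### A. Summary of results and contributions

Throughout, true costs are linear, the resource starts at zero output, and it submits one declaration before the horizon. We compare the expected system saving under truthful and under profit-maximizing declarations.

First, we bound the ratio of these savings when the operator solves the exact multi-stage dispatch. For every ESR it is at most $1+\ln\rho$. Here $\rho$ is the factor by which power limits must be cut to make the initially slack SOC and ramp limits redundant. The bound extends to equilibria of a fleet of infinitesimal ESRs that collectively moves prices.

Second, we find the exact worst case under that dispatch. It is $1+\sum_{k=\tau+1}^T1/k$ for a lossless, initially full battery of duration $\tau$, and $\sum_{k=1}^n1/k$ for a generator with ramp time $n$. The lower bounds allow different bid curves and power limits in every interval, and they hold for every nearly optimal declaration.

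Third, we analyze the two-stage scenario dispatch of [1] for a discharge-only battery with time-invariant linear bids and limits. With correct forecasts and favorable tie-breaking, the exact worst case is $(T+1)/(\tau+1)$. The lower bound holds under every tie-breaking rule. For this resource, the two-stage approximation turns a logarithmic loss into a linear one, even in markets where it dispatches the truthful battery optimally.

Finally, for multi-stage dispatch, we return a share of the operator's surplus through the price while keeping LOC at zero. We obtain the exact worst case for the battery and the generator at every share. A full refund restores efficiency.

### B. Related work

TLMP and its incentive properties are developed in [1]–[4], and a related truthfulness result for energy and reserve appears in [5]. These results treat the resource's prices as given. The surplus under TLMP is identified with constraint rents in [3], and our Lemma 1 is a stochastic version of that calculation. Recent work has returned to uniform prices [6], [7], and [6] notes that its truthfulness guarantee does not cover a generator that sets the price. Multi-stage stochastic pricing is studied in [8], [9], and the time consistency of look-ahead prices in [10]. We know of no earlier efficiency bound for strategic bidding under TLMP.

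The welfare bounds for strategic storage in [11], [12] concern a battery that moves a uniform price, and [13] studies the manipulation of binding network constraints. The losses found here need no influence on any LMP. The closest idea is Oren's observation [14] that generators can capture a congestion rent by holding back until a line is just uncongested. The distinction between being small and taking one's own price as given is central to [15]. Our refund plays the role of a financial storage right [16] held by the owner.

The proofs borrow the equal-revenue argument of monopoly pricing (see, e.g., [17]), the averaging identity behind the potential of a cooperative game [18], and threshold rounding from discrete convexity [19]. The bias of policies that average clairvoyant scenarios is well known [20].

## II. Dispatch, Pricing, and Bidding Models

### A. An ESR without market power

Uncertainty over the intervals $1,\dots,T$ is described by a finite scenario tree, with information $\mathcal F_t$ in interval $t$. The LMP $\lambda_t$ is adapted and does not depend on the ESR's declaration. We call such a price process a *market*.

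Every market can be realized on a single bus. Take one large generator without ramp limits for each price level, and put demand in the middle of the appropriate step of the supply curve.

We use the generalized ESR of [1], which includes generators. Let $x=(x_j)$ collect its discharging and charging powers. With discharging cost $c^{\rm D}$ and charging benefit $c^{\rm C}$, the *margin* $y_j$ is $\lambda_t-c^{\rm D}$ for discharging in interval $t$ and $c^{\rm C}-\lambda_t$ for charging. After the SOC variables are eliminated, the constraints are

$$0\le x\le\bar g,\qquad Ax\le\bar h. \tag{1}$$

The rows of $A$ are the SOC and ramp limits. The initial output is zero, so $\bar h\ge0$.

Exact results are given for the following resources, with integers $1\le\tau<T$ and $1\le n\le T$.

- A **battery** is lossless, has no ramp limits, and starts full with energy $\tau$. Its discharging limit is 1, its charging limit is 1 or 0, and $c^{\rm D}>c^{\rm C}$.
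- A **reservoir** is a battery with charging limit 0.
- A **generator** has capacity $n$, up and down ramp limits 1, and no SOC limits.

### B. Declarations

The ESR knows the distribution of prices and submits a declaration $\theta$ before any uncertainty is resolved. A *withholding declaration* consists of:

1. convex, nondecreasing, Lipschitz markups $b_j$ with $b_j(0)=0$, which add $b(x)=\sum_jb_j(x_j)$ to its declared net cost;
2. power caps $P_j\in[0,\bar g_j]$;
3. time-invariant SOC and ramp limits, with right-hand side $0\le h\le\bar h$.

Markups and caps may differ between intervals. A declaration is *standing* if its markups are linear, its markups and caps are time-invariant, and its ramp limits are the true ones.

The strategy set $\Theta$ is any set of withholding declarations that contains the standing ones.

### C. Two dispatch models

In **multi-stage dispatch**, the operator optimizes over the whole tree and keeps the resulting multipliers as time advances. The ESR's part of this problem is

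$$D=\max\ \mathbb E[y^{\sf T}x-b(x)]\quad\text{over adapted }x\text{ with }0\le x\le P,\ Ax\le h. \tag{2}$$

Any optimal solution and multipliers may be selected. With perfect forecasts and a window that covers the horizon, this is the dispatch of [1] with multipliers chosen consistently across windows.

In **two-stage dispatch**, the model of [1], the operator solves a new problem in each interval. It has one binding decision and a separate advisory schedule for each of $K$ scenarios. The window has length $W$ and is cut off at $T$. Forecasts are *correct* if the weighted price scenarios are the conditional distribution of the window's prices given $\mathcal F_t$, or are $K$ fresh independent draws from it.

### D. TLMP and the intertemporal rent

Let $p_j$ be the margin under TLMP, defined like $y_j$ with the TLMP in place of the LMP. The expected system saving and the ESR's expected true profit are

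$$S(\theta)=\mathbb E[y^{\sf T}x],\qquad \Pi_0(\theta)=\mathbb E[p^{\sf T}x].$$

We write $V$ for the saving under the truthful declaration. Under multi-stage dispatch, $V$ is the largest saving of any feasible adapted schedule.

Let $m\ge0$ be the multipliers of $Ax\le h$ in (2). For a coordinate $j$ of interval $t$, the TLMP formula of [1] becomes

$$p_j=y_j-\mathbb E[(A^{\sf T}m)_j\mid\mathcal F_t]. \tag{3}$$

The optimality conditions give

$$u_j:=p_jx_j-b_j(x_j)=\max_{0\le z\le P_j}\{p_jz-b_j(z)\}. \tag{4}$$

Thus LOC, computed from the declared parameters, is zero on every path.

**Lemma 1 (Intertemporal rent).** *Under multi-stage dispatch, let $R=\mathbb E[m^{\sf T}h]\ge0$. Then*

$$\Pi_0=S-R,\qquad D=R+\mathbb E\sum_ju_j. \tag{5}$$

*For $s>0$, every adapted $z\ge0$ with $Az\le sh$ satisfies*

$$\mathbb E[y^{\sf T}z-b(z)]\le sR+\mathbb E\sum_j\big(p_jz_j-b_j(z_j)\big). \tag{6}$$

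*Proof:* Appendix A.

The rent $R$ is the operator's expected surplus from this ESR.

### E. TLMP with a refund

For multi-stage dispatch and $\gamma\in[0,1]$, define **$\gamma$-TLMP** by adding the constant

$$\frac{\gamma R}{\mathbb E\sum_jx_j\mathbf 1\{x_j=P_j\}}$$

to $p_j$ whenever $x_j=P_j$. Nothing is added if the denominator is zero. The case $\gamma=0$ is TLMP.

Raising the margin at a cap leaves $x_j$ a maximizer in (4), so LOC remains zero on every path. The profit satisfies

$$\Pi_\gamma\le S-(1-\gamma)R\le S, \tag{7}$$

and the first inequality is an equality when the denominator is positive.

## III. Efficiency under TLMP

Profit can jump when a constraint starts to bind, so its supremum need not be attained.

**Definition 1.** Let $\Pi^*=\sup_{\theta\in\Theta}\Pi_\gamma(\theta)$. A declaration is an *$\varepsilon$-best response* if its profit is at least $\Pi^*-\varepsilon$. The *worst-case factor* of a resource is the least $\Gamma$ such that, in every market and for every $\varepsilon>0$, all $\varepsilon$-best responses satisfy $S\ge V/\Gamma-\varepsilon$.

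Under multi-stage dispatch and LMP without uplifts, profit equals $S$, so this factor is 1.

### A. A guarantee under multi-stage dispatch

Define

$$\rho=\max\Big\{1,\ \max_{i:\,\bar h_i>0}\ \max_{0\le x\le\bar g}\frac{(Ax)_i}{\bar h_i}\Big\}.$$

A battery has $\rho=T/\tau$, and a generator has $\rho=n$. For $0<\gamma<1$, put

$$\Gamma_\gamma(\rho)=\frac{1-(1-\gamma)\rho^{-\gamma/(1-\gamma)}}{\gamma},\qquad
H_\gamma(l,l')=\frac1\gamma\Big[1-(1-\gamma)\prod_{k=l+1}^{l'}\frac{(1-\gamma)k}{\gamma+(1-\gamma)k}\Big].$$

Both are set to 1 at $\gamma=1$. At $\gamma=0$ we use their limits,

$$\Gamma_0(\rho)=1+\ln\rho,\qquad H_0(l,l')=1+\sum_{k=l+1}^{l'}\frac1k.$$

**Theorem 1 (Efficiency guarantee).** *Under multi-stage dispatch and $\gamma$-TLMP, the worst-case factor is at most*

1. *$\Gamma_\gamma(\rho)$ for every ESR of Sec. II-A;*
2. *$H_\gamma(\tau,T)$ for a battery;*
3. *$H_\gamma(1,n)$ for a generator.*

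*Proof:* Appendix B.

To see the mechanism, let $V(\alpha)$ be the saving when all power limits are multiplied by $\alpha$. TLMP then leaves the ESR a profit of $\alpha V'(\alpha)$. This is the revenue of a monopolist facing the inverse demand curve $V'$, however small the ESR is.

At $\gamma=1$ the factor is 1. By (7), truthful declaration is then optimal whenever its dispatch reaches a positive power limit with positive probability.

**Corollary 1 (Competitive fleets).** *Consider multi-stage dispatch and $\gamma$-TLMP on a DC network with a unit mass of infinitesimal ESRs, each with worst-case factor at most $\Gamma$, where $\Gamma\ge1$. Suppose that the other participants bid their true convex costs and can meet demand without the fleet. If every ESR plays an $\varepsilon$-best response to the resulting LMP at its bus, the fleet reduces expected system cost by at least $1/\Gamma$ of the largest possible reduction, less $\varepsilon$.*

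*Proof:* Appendix C.

### B. Exactness of the guarantee

**Theorem 2 (Exact factor under multi-stage dispatch).** *Let $0\le\gamma<1$. Let $H=H_\gamma(\tau,T)$ for a battery and $H=H_\gamma(1,n)$ for a generator. For every $\delta>0$ there are a market with $V>0$ and an $\varepsilon>0$ such that, under multi-stage dispatch and $\gamma$-TLMP, every $\varepsilon$-best response satisfies*

$$S\le(1+\delta)V/H,\qquad R\le\delta V.$$

*The worst-case factor is therefore exactly $H$. For a battery, the conclusion also holds if arbitrary convex Lipschitz bids and time-varying minimum outputs are allowed, provided that no ramp limits are declared.*

*Proof:* Appendix D.

In these markets the operator learns all prices before the first interval, so LMP would be efficient and would need no uplift. The bound on $R$ shows that, under TLMP, the operator also ends up with almost no surplus.

As $\tau\to\infty$ with $T/\tau\to\rho$, we have $H_\gamma(\tau,T)\to\Gamma_\gamma(\rho)$. Part 1 of Theorem 1 is thus asymptotically sharp as well.

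### C. Two-stage rolling-window dispatch

We say that ties *favor the ESR* if the operator selects the largest optimal binding discharge and, when it is positive, the smallest valid SOC price.

**Theorem 3 (Exact factor under two-stage dispatch).** *Consider a reservoir restricted to standing declarations, under two-stage dispatch and TLMP.*

1. *If forecasts are correct and ties favor the ESR, then for every $W$ and $K$, every $\varepsilon$-best response satisfies*
$$S\ge\frac{\tau+1}{T+1}\,V-\varepsilon.$$
2. *For every $\delta>0$ there are a market with $V>0$, correct two-scenario forecasts with $W=T$, and an $\varepsilon>0$ with the following property. Under every tie-breaking rule, the truthful dispatch is optimal among adapted schedules, and every $\varepsilon$-best response satisfies*
$$S\le(1+\delta)\,\frac{\tau+1}{T+1}\,V.$$

*Proof:* Appendix E.

For the same reservoir and the same strategy set, the exact factors under the two dispatch models are therefore

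$$1+\sum_{k=\tau+1}^T\frac1k\qquad\text{and}\qquad\prod_{k=\tau+1}^T\Big(1+\frac1k\Big).$$

The gap arises when a certain peak is followed by a rare spike. Each advisory schedule knows whether the spike will occur, so the operator keeps too little energy to serve both. The SOC price is then high at the peak, unless the ESR has derated enough that it can never run short.

## IV. Case Studies

### A. A three-interval example

Take a reservoir with $\tau=1$. The margins are 1 in interval 1 and 10 in interval 2. In interval 3 the margin is 600 with probability 0.01 and is negative otherwise. This outcome is revealed only in interval 3.

The table gives profit and saving with true cost bids, as the cap approaches the listed value from below. Two-stage ties favor the ESR.

| Cap | Multi-stage profit | Multi-stage saving | Two-stage profit | Two-stage saving |
|---|---|---|---|---|
| 1 | 4 | 10 | 4 | 10 |
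| 1/2 | **7** | 8 | 2.45 | 5.5 |
| 1/3 | 17/3 | 17/3 | **17/3** | 17/3 |

With cap 1/2, the two-stage operator values the second half of the energy at $0.01\times10$ per unit and sells it in interval 1. The SOC price in interval 2 then rises to 6, and the owner prefers cap 1/3.

A markup would earn more in this example, because the height of the peak is known in advance. The worst-case markets make that height uncertain.

### B. Worst-case factors for a day

For a reservoir with standing declarations and $T=24$, Theorems 1–3 give the following factors.

| Duration $\tau$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Two-stage, TLMP | 12.50 | 8.33 | 5.00 | 2.78 |
| Multi-stage, TLMP | 3.78 | 3.28 | 2.69 | 2.06 |
| Multi-stage, half refund | 1.92 | 1.88 | 1.80 | 1.64 |
| Multi-stage, full refund | 1 | 1 | 1 | 1 |

## V. Conclusions

TLMP collects the rent on a resource's own intertemporal constraints, and a resource of any size can avoid that charge by derating. For the reservoir with standing declarations, the worst-case loss factor is logarithmic in the horizon under multi-stage dispatch and linear under two-stage dispatch. Under multi-stage dispatch, zero LOC does not require this loss, because the rent can be returned through the price.

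These are worst-case results, obtained in markets whose margins range over many scales. They do not estimate typical losses or cover rebidding within the horizon. Corollary 1 bounds equilibria without asserting that they exist. For two-stage dispatch, the exact factor with recharging or time-varying declarations remains open.

## VI. Appendix

### A. Proof of Lemma 1

For adapted $z$, (3) and the tower property give $\mathbb E[(y-p)^{\sf T}z]=\mathbb E[m^{\sf T}Az]$. This is at most $sR$ when $Az\le sh$, which proves (6). At $z=x$ it equals $R$ by complementary slackness, which proves (5). ∎

### B. Proof of Theorem 1

By (7), it suffices to show that $V\le\Gamma\Pi^*$ for the stated $\Gamma$. Declaring zero caps gives $\Pi^*\ge0$, so we may assume $V>0$.

*Profit from derating.* Let $\theta_\alpha$ be truthful except for the caps $\alpha\bar g$, and let $V(\alpha)$ be its value in (2). This function is continuous, concave and nondecreasing, with $V(0)=0$ and $V(1)=V$. It is linear on $[0,1/\rho]$, because there the rows with $\bar h_i>0$ are redundant and the remaining rows are homogeneous.

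Take the multipliers selected for $\theta_\alpha$, and put $U=\mathbb E\sum_j\bar g_jp_j^+$. By (4)–(6),

$$V(\alpha')\le R+\alpha'U\quad\text{for all }\alpha'\in[0,1],$$

with equality at $\alpha'=\alpha$. At an interior point of differentiability, therefore, $U=V'(\alpha)$ and $R=V(\alpha)-\alpha V'(\alpha)$.

If $V'(\alpha)>0$, then with positive probability some coordinate has $p_j>0$ and sits at a positive cap. The refund is then paid, and

$$\gamma V(\alpha)+(1-\gamma)\alpha V'(\alpha)\le\Pi^*. \tag{8}$$

Letting $\alpha$ increase to the first maximizer of $V(\cdot)$ gives $\gamma V\le\Pi^*$, so (8) also holds where $V'=0$. Taking limits from the left, it holds on all of $(0,1]$ with the left derivative. In particular, $V(1/\rho)\le\Pi^*$.

*Part 1.* The case $\gamma=1$ is now immediate. For $\gamma=0$, integrate $V'(\alpha)\le\Pi^*/\alpha$ over $[1/\rho,1]$. For $0<\gamma<1$, (8) says that

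$$\alpha^{\gamma/(1-\gamma)}\big(V(\alpha)-\Pi^*/\gamma\big)$$

is nonincreasing. Comparing $\alpha=1/\rho$ with $\alpha=1$ gives $V\le\Gamma_\gamma(\rho)\Pi^*$.

*Parts 2 and 3.* Let $F(e)$ be the optimal saving of the battery with unit power and real energy capacity $e$. We claim that $F$ is affine between consecutive integers.

Since $c^{\rm D}>c^{\rm C}$, an optimal schedule never charges and discharges together. Let $d_t$ be its cumulative net discharge. Replace $d_t$ by $\lfloor d_t+\zeta\rfloor$, using one uniform $\zeta\in[0,1)$ for the whole tree. Each increment keeps its sign or becomes zero, has size at most 1, and keeps its mean. The new schedule is adapted and feasible for capacity $\lfloor e+\zeta\rfloor$. Hence $F(e)\le\mathbb E_\zeta F(\lfloor e+\zeta\rfloor)$, and concavity gives the reverse inequality.

It follows that $V(\alpha)=\alpha F(\tau/\alpha)$ is affine on $[\tau/k,\tau/(k-1)]$ for $k=\tau+1,\dots,T$. Rounding a generator's outputs in the same way shows that its $V(\alpha)$ is affine on $[(k-1)/n,k/n]$ for $k=2,\dots,n$.

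On each such piece $[\alpha',\alpha]$ we have $\alpha/(\alpha-\alpha')=k$, so (8) becomes

$$\gamma V(\alpha)+(1-\gamma)k\big(V(\alpha)-V(\alpha')\big)\le\Pi^*. \tag{9}$$

For $\gamma=0$, the piece adds at most $\Pi^*/k$ to $V$. For $0<\gamma<1$, (9) is equivalent to

$$\Pi^*-\gamma V(\alpha)\ge\frac{(1-\gamma)k}{\gamma+(1-\gamma)k}\big(\Pi^*-\gamma V(\alpha')\big).$$

Iterating from $V(1/\rho)\le\Pi^*$ proves both bounds. ∎

### C. Proof of Corollary 1

Let $G(z)$ be the least expected cost of the other participants when the fleet injects $z$. It is convex. At the realized injection $z$, the LMP satisfies

$$G(z')\ge G(z)-\mathbb E[\lambda^{\sf T}(z'-z)]\quad\text{for all adapted }z'.$$

Let $C$ and $C^*$ be the realized and the largest cost reductions, net of the fleet's true costs. Let $\bar S$ and $\bar V$ be the fleet totals of $S$ and $V$ at this LMP.

Taking $z'=0$ gives $C\ge\bar S$. Taking the socially optimal $z'$ gives $C^*-C\le\bar V-\bar S$. Since $\bar V\le\Gamma(\bar S+\varepsilon)$,

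$$C^*\le C+(\Gamma-1)\bar S+\Gamma\varepsilon\le\Gamma(C+\varepsilon).\qquad∎$$

### D. Proof of Theorem 2

Fix $\beta\in(\gamma,1)$, $\eta\in(0,1/2]$ and an integer $M$. Write $H_\beta$ for $H$ with $\gamma$ replaced by $\beta$.

*Step 1: The markets.* A day has a height $a\in\{a_1,\dots,a_M\}$, where $a_i=\eta^i/T$, and a size $k$. The pair $(a_i,k)$ has probability proportional to $\omega_k/a_i$, with weights $\omega_k>0$ chosen below.

- For the battery, choose the money unit so that $c^{\rm D}-c^{\rm C}=2$. Let $\tau\le k\le T$, and let $I$ be a uniformly random set of $k$ intervals. The LMP is $c^{\rm D}+a$ on $I$ and $c^{\rm D}-1$ elsewhere.
- For the generator, let $1\le k\le n$. The margin is $-1$ for $t\le T-k$, zero for $T-k<t<T$, and $a$ at $T$.

The operator learns the day before interval 1, so (2) and Lemma 1 apply to each day separately. We multiply all expectations by a common constant so that they take the form

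$$\frac1M\sum_i\sum_k\omega_k\,\frac{(\cdot)}{a_i},$$

with an average over $I$ for the battery.

Put $N=\tau$ for the battery and $N=1$ for the generator. We will show that

$$V=NH_\beta,\qquad \Pi^*\ge N,\qquad S-(1-\beta)R\le N+\varepsilon'\ \text{ for every declaration}, \tag{10}$$

where $\varepsilon'\to0$ as $M\to\infty$ and $\eta\to0$.

These claims suffice. By (7), an $\varepsilon$-best response has $S-(1-\gamma)R\ge N-\varepsilon$. Together with (10), this gives

$$R\le\frac{\varepsilon+\varepsilon'}{\beta-\gamma},\qquad S\le N+\varepsilon'+R.$$

Choose $\beta$ close to $\gamma$, and then make $\varepsilon$ and $\varepsilon'$ small.

*Step 2: Markups earn little.* Call a coordinate *costly* if its margin is at most $-1$, and let $o$ be the total dispatch on costly coordinates.

Under a withholding declaration, $o=0$. To see this, replace every $x_j$ by $(x_j-o)^+$. Caps and ramp limits are preserved, and markups do not increase. The new schedule only discharges, and its total is at most the old net discharge over the horizon, so the SOC limits hold. The objective rises by at least $(1-aT)o$, and $aT<1$.

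For fixed $I$ (battery) or $k$ (generator), the day's value in (2) is therefore

$$D(a)=\max\{aQ(x)-b(x)\},$$

where $Q(x)\le T$ is the output at margin $a$. The maximum is over declared-feasible schedules with no costly output, a set that does not depend on $a$. Using the optimizer $x$ for height $a$ at height $a/\eta$ gives

$$\frac{D(a/\eta)}{a/\eta}-\frac{D(a)}a\ge(1-\eta)\frac{b(x)}a.$$

Since $0\le D(a)/a\le T$, summing over the heights gives

$$\sum_{i=1}^M\frac{b(x(a_i))}{a_i}\le2T. \tag{11}$$

*Step 3: The battery.* Write $\Omega_k=\sum_{l\ge k}\omega_l$. Define the weights downward from $k=T$ by

$$\beta\Omega_k+(1-\beta)k\omega_k=1\quad(k>\tau),\qquad \omega_\tau=1-\beta\Omega_{\tau+1}.$$

For $k>\tau$ this gives

$$1-\beta\Omega_k=\frac{(1-\beta)k}{\beta+(1-\beta)k}\,(1-\beta\Omega_{k+1}).$$

The weights are therefore positive, and $\Omega_\tau=1+(1-\beta)\Omega_{\tau+1}=H_\beta$. For any numbers $w_\tau,\dots,w_T$,

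$$\omega_\tau w_\tau+\sum_{k>\tau}\omega_k\big[\beta w_k+(1-\beta)k(w_k-w_{k-1})\big]=w_T, \tag{12}$$

because $w_\tau$ and each increment $w_k-w_{k-1}$ have coefficient 1 on the left.

The truthful battery saves $a\tau$ every day, so $V=\tau H_\beta$. With a uniform cap $P<\tau/T$, it pays no rent and earns $aPk$. Taking $w_k=k$ in (12) gives $\sum_kk\omega_k=T$, so $\Pi^*\ge\tau$.

Now fix a declaration and a height, and let $D(I)$ be the value on day $I$. For $t\in I$, let $u_t$ be the term (4) for discharging in $t$. By Step 2, all other $u_j$ vanish.

Apply (6) on day $I$, with $s=1$, to the optimal schedule of day $I\setminus t$. That schedule is supported on $I\setminus t$, so

$$D(I\setminus t)\le R+\sum_{t'\in I\setminus t}u_{t'}=D(I)-u_t.$$

Put $v(I)=D(I)/a$ and $r(I)=b(x)/a$. Since $S=D+b(x)$ and $\Pi_0=\sum_tu_t+b(x)$ on each day,

$$\frac Sa\le v(I)+r(I),\qquad \frac{\Pi_0}a\le\sum_{t\in I}\big[v(I)-v(I\setminus t)\big]+r(I). \tag{13}$$

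Let $w_k$ be the average of $v$ over sets of size $k$. The sum in (13) has average $k(w_k-w_{k-1})$. Moreover, $S-(1-\beta)R=\beta S+(1-\beta)\Pi_0$, which for $k=\tau$ we simply bound by $S$. By (12), $w_T\le\tau$, and (11), the expectations satisfy

$$S-(1-\beta)R\le\tau+2TH_\beta/M.$$

This proves (10) for the battery.

*Step 4: The generator.* Set $\Omega_1=1$, $\Omega_{n+1}=0$, and

$$\big(\beta+(1-\beta)k\big)\Omega_k=(1-\beta)(k-1)\Omega_{k-1}\quad(2\le k\le n).$$

Let $\omega_k=\Omega_k-\Omega_{k+1}>0$. By induction, the partial sums $V_k=\sum_{l\le k}\Omega_l$ satisfy

$$\beta V_k+(1-\beta)k(V_k-V_{k-1})=1.$$

This is (9) with equality, so $V_n=H_\beta$. The truthful generator saves $ak$ on a day of size $k$, and hence $V=\sum_kk\omega_k=V_n$. With a cap $P<1$ no ramp limit binds and it earns $aP$, so $\Pi^*\ge1$.

Fix a declaration with up-ramp limit $\bar r\le1$, and fix a height. Let $D_k$ and $R_k$ be the value and the rent on a day of size $k$. For $k<n$, take the optimal schedule $x'$ for size $k+1$ and put

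$$z_t=\min\{x'_t,\ s\bar r\,(t-T+k)^+\},\qquad s=\frac{k+1}k.$$

By Step 2, $x'_T\le(k+1)\bar r$, so $z_T=x'_T$. The schedule $z$ vanishes for $t\le T-k$, lies below $x'$, and satisfies $Az\le sh$. Thus (4)–(6) give

$$D_{k+1}\le sR_k+(D_k-R_k),\qquad\text{that is,}\qquad R_k\ge k(D_{k+1}-D_k).$$

Using also $R_n\ge0$,

$$\sum_k\omega_k\big[D_k-(1-\beta)R_k\big]\le D_1+\sum_{k=2}^n(D_k-D_{k-1})\big[\Omega_k-(1-\beta)(k-1)\omega_{k-1}\big].$$

Every bracket on the right is zero by the choice of weights, and $D_1\le a$. Adding the markups by (11) gives $S-(1-\beta)R\le1+2T/M$. This proves (10) for the generator.

*Step 5: Unrestricted battery bids.* Now allow arbitrary convex Lipschitz bids and feasible minimum outputs, with no ramp limits. The identity $\Pi_0=S-R$ and inequality (7) remain valid. It suffices to recover (13) with a different choice of $v$ and $r$.

Let $e\le\tau$ be the declared energy, and let $x_t$ denote discharge. Let $q_t(p)$ be the largest maximizer of $pz-b_t(z)$ over the declared discharge range. Define

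$$v(I)=\min\Big\{\sum_{t\in I}q_t(\eta a),\ e+\eta\Big\},\qquad r=\sum_{t=1}^T\big[q_t(a)-q_t(\eta a)\big]+2T\eta.$$The function $v$ is nonnegative and nondecreasing. The average of $r$ over the heights is at most $T/M+2T\eta$, by telescoping.

If $o>\eta$, then $\Pi_0\le S\le aT-o<0$, and (13) holds. Suppose that $o\le\eta$, so that $\sum_{t\in I}x_t\le e+\eta$. Let $\underline\delta$ and $\bar\delta$ be the multipliers of the lower and upper SOC limits. For $t\in I$,

$$p_t=a-\phi_t,\qquad \phi_t=\sum_{t'\ge t}(\underline\delta_{t'}-\bar\delta_{t'}),\qquad R=e\sum_{t'}\underline\delta_{t'}\ge e\phi_t.$$

If $\phi_t\ge0$, then $x_t\le q_t(a)$. If $\phi_t<0$, the battery is full at some $t'\ge t$, so $x_t\le o\le\eta$. This proves the first inequality in (13).

For the second, there are two cases.

- If $\sum_{t\in I}q_t(\eta a)\le e+\eta$, the sum in (13) equals $v(I)$, and $\Pi_0\le S$ suffices.
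- Otherwise, some $t\in I$ has $x_t<q_t(\eta a)$. Then $p_t\le\eta a$, so $R\ge e(1-\eta)a$ and $\Pi_0/a\le\eta+e\eta\le r$.

The calculation in Step 3 now gives (10) with $\varepsilon'=\eta+H_\beta(T/M+2T\eta)$. ∎

### E. Proof of Theorem 3

Let $x_t$ be the discharge, and let $e_t$ be the declared energy left after interval $t$. Let $J_t(e)$ be the scenario average of the best advisory value, net of markups, obtainable with energy $e\ge0$. It is concave and nondecreasing, and $J_t'$ denotes its right derivative.

The binding dispatch maximizes $y_tx-b_t(x)+J_t(e_{t-1}-x)$. If $x_t>0$, the upper SOC limit is slack throughout the window. The valid SOC prices are then the supergradients $\phi_t$ of $J_t$ at $e_t$ for which (4) holds with $p_t=y_t-\phi_t$. In particular,

$$\phi_t\ge J_t'(e_t)\ge0\quad\text{whenever }x_t>0. \tag{14}$$

Hence $\Pi_0\le S$ for every declaration.

Put $B=\mathbb E\sum_ty_t^+$. An otherwise truthful declaration with cap $P<\tau/T$ can never exhaust its energy, so it earns $PB$. Therefore

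$$\Pi^*\ge\tau B/T. \tag{15}$$

*Part 1.* Under the truthful declaration, $J_t$ has integer breakpoints, and the tie-breaking rule gives $x_t\in\{0,1\}$. Only nonnegative margins are used. With $L=\sum_t(1-x_t)y_t^+$, we therefore have $B=V+\mathbb EL$.

Suppose that $l\ge1$ units remain before interval $t$. Let $Y_t$ be the $l$th largest realized positive margin in the advisory intervals, or zero if there is none. Let $\hat Y_t$ be the scenario average of the same quantity. Then $x_t=\mathbf 1\{\hat Y_t\le y_t\}$, and $\phi_t=\hat Y_t$ when $x_t=1$.

Correct forecasts imply

$$\mathbb E[x_t\hat Y_t]\le\mathbb E[x_tY_t].$$

This is an equality when the exact conditional distribution is used. For sampled scenarios, condition on $\mathcal F_t$ and all earlier samples. Then $x_t$ is a nonincreasing function of $\hat Y_t$, so their covariance is nonpositive. Also, $Y_t$ is independent of $x_t$ and has the same mean as $\hat Y_t$.

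If $x_t=1$, at most $l-1$ later intervals are used. One of the $l$ best is thus unused, and $Y_t\le L$. Consequently the truthful profit satisfies

$$V-\Pi_0\le\mathbb E\Big[L\sum_tx_t\Big]\le\tau\,\mathbb EL.$$

We now have

$$\Pi^*\ge V-\tau\,\mathbb EL,\qquad T\,\Pi^*\ge\tau V+\tau\,\mathbb EL,$$

the second by (15). Adding them gives $(T+1)\Pi^*\ge(\tau+1)V$. Since $S\ge\Pi_0$, part 1 follows.

*Part 2: The market.* Put

$$s=T-\tau,\qquad \mu_0=\frac{T-\tau}{T+\tau^2}.$$

Fix $\mu\in(\mu_0,1)$, and let $\eta>0$ be small. Constants in $O(\eta)$ depend only on $T$.

A height $a=\eta^{2i}$, $1\le i\le M$, is drawn with probability proportional to $1/a$ and revealed in interval 1. The margins up to $s$ are

$$y_t=3\eta(s-t)a\quad(t<s),\qquad y_s=a.$$

With probability $\eta$ there is a *spike*, in which $y_t=(\mu/\eta-t)a$ for all $t>s$. Otherwise $y_t=-a$ for all $t>s$. The outcome is revealed in interval $s+1$, and the operator uses the exact conditional distribution.

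As in Appendix D, we divide each height's contribution by $a$ and average over the $M$ heights. In these units, $B=1+\tau\mu+O(\eta)$.

*The truthful declaration.* For $t<s$ and $e<\tau$, we have $J_t'(e)\ge(\mu-\eta T)a>y_t$, so the reservoir waits. It discharges one unit at $s$, since $J_s'\le\mu a<a$. If the spike occurs, it uses the rest in the first $\tau-1$ spike intervals. Thus

$$V=1+(\tau-1)\mu+O(\eta).$$

This schedule is optimal among adapted schedules. Each unit kept beyond $s$ has expected value between $(\mu-\eta T)a$ and $\mu a$, which is above every early margin and below $y_s$.

*Declarations that can run short.* Consider a standing declaration with cap $P$, energy $e_0<TP$, and markup $b$ per unit.

At a height with $b\ge a/\eta$, nothing is dispatched. At most one height has $\eta a<b<a/\eta$, and its conditional expected profit is at most $Ta$. Suppose now that $b\le\eta a$. We follow the dispatch through three phases.

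1. *Before the peak.* Let $t<s$ and $e\ge\tau P$. In the spike scenario, the $\tau$ spike intervals are served first, so the marginal value of $e$ is at most $a-b$. In the other scenario, interval $s$ is served first, so the marginal value is at most
$$(y_t-3\eta a-b)^+\le y_t-b-2\eta a.$$
Averaging gives
$$J_t'(e)\le y_t-b-\eta(1-2\eta)a<y_t-b.$$
In each interval $t<s$, therefore, either $x_t=P$ or $e_t\le\tau P$. Since $e_0<(s+\tau)P$, it follows that $e_{s-1}<(\tau+1)P$. By (14), the profit in this phase is at most $O(\eta)a$.

2. *At the peak.* Since $J_s'\le\mu a<a-b$, the dispatch is $x_s=\min\{P,e_{s-1}\}$. Hence $e_s<\tau P$. If $x_s>0$, (14) gives $\phi_s\ge(\mu-\eta T)a-\eta b$. As $x_s\le1$, the profit is at most $(1-\mu+O(\eta))a$.

3. *After the peak.* Without a spike, nothing is dispatched. In a spike the margins decrease, so energy is used as early as possible. Thus $e_t<(T-t)P$ for $s<t<T$, and $x_T<P$. Whenever $x_t>0$, we get $\phi_t\ge y_T-b$, from (14) if $t<T$ and from (4) if $t=T$. Therefore $p_t\le y_t-y_T+b\le(T+1)a$. The spike has probability $\eta$, so this phase contributes at most $O(\eta)a$.

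Every declaration with $e_0<TP$ thus earns at most $1-\mu+O(\eta)+T/M$, under every choice of optimal solutions and multipliers.

*Conclusion.* By (15),

$$\Pi^*\ge\frac\tau T(1+\tau\mu)-O(\eta).$$

The condition $\mu>\mu_0$ is equivalent to $\frac\tau T(1+\tau\mu)>1-\mu$. For small $\eta$, $1/M$ and $\varepsilon$, every $\varepsilon$-best response therefore has $TP\le e_0\le\tau$, and so

$$S\le PB\le\frac\tau T(1+\tau\mu)+O(\eta).$$

As $\eta\to0$ and then $\mu\downarrow\mu_0$, the resulting bound on $S/V$ tends to

$$\frac{\tau(1+\tau\mu_0)}{T\big(1+(\tau-1)\mu_0\big)}=\frac{\tau+1}{T+1}.\qquad∎$$
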